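# Entropic Coulomb optimal transport in polynomial time at weak local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic regularization of the strictly correlated electron (SCE) functional on $L$ sites is a multi-marginal optimal transport (MMOT) problem with $2^L$ unknowns. We study it for the unscreened Coulomb cost, assuming that a local coupling parameter $\Gamma$ lies below a universal constant. For a density bounded by $n$ on a cubic mesh, it suffices that the inverse temperature satisfies $\beta n^{1/3}\le c$. This condition does not involve the number of electrons, the mesh width, or the shape of the density. We prove that a randomized algorithm computes the optimal value and samples the optimal plan, to any accuracy, with polynomially many real operations. The same holds for the $N$-marginal problem of first quantization when each site carries little mass. In second quantization we also bound the exchange-correlation potential and kernel uniformly in the system size. As a consequence, a damped self-consistent field iteration over weakly coupled densities converges at a size-independent linear rate. The main tool is a screening estimate that holds for arbitrary site geometries.

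## 1. Introduction

The SCE functional [23] describes the strong-interaction limit of density functional theory. Its evaluation is an MMOT problem with Coulomb cost [7, 9], and the size of that problem grows exponentially with the size of the system. Entropic regularization does not by itself remove the difficulty, because each Sinkhorn step sums over all configurations [4].

Khoo, Lin, Lindsey and Ying [17] formulated SCE in second quantization and bounded it from below by semidefinite programs. They found that the Kohn-Sham self-consistent field (SCF) iteration can be hard to converge. They reported that entropic regularization seems to help, and they left its study for future work. In this paper we identify a range of temperatures, independent of the system size, in which the regularized Coulomb problem can be solved without relaxation and an SCF iteration provably converges.

Let $x_1,\dots,x_L\in\mathbb R^3$ be sites and let $\rho\in(0,1)^L$ be a density. Write $\Pi(\rho)$ for the set of probability measures on $\{0,1\}^L$ with mean $\rho$. The entropic SCE functional is

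$$
E_\beta[\rho]=\min_{\mu\in\Pi(\rho)}\sum_s\mu(s)\big(V(s)+\beta^{-1}\log\mu(s)\big),\qquad V(s)=\sum_{p<q}v_{pq}s_ps_q. \tag{1.1}
$$

The functional of [17] is the limit $\beta\to\infty$. We assume that $v$ is symmetric and that, for some length $\ell>0$,

$$
v_{pq}=\frac1{|x_p-x_q|}\ \text{ if }|x_p-x_q|\ge\ell,\qquad
\min\Big\{\frac3\ell,\frac1{|x_p-x_q|}\Big\}\le v_{pq}<\infty\ \text{ otherwise}. \tag{1.2}
$$

The Coulomb cost on distinct sites satisfies (1.2) for every $\ell$. Coinciding sites, such as two spin states with an on-site repulsion, are also allowed. The *local coupling parameter* is

$$
\Gamma=\frac\beta\ell+\max_p\sum_{q\ne p,\ |x_p-x_q|<\ell}\rho_q\min\{1,\beta v_{pq}\}. \tag{1.3}
$$

Two cases of the Coulomb cost show what $\Gamma$ measures.

- If the sites are at least $a$ apart, the choice $\ell=a$ gives $\Gamma=\beta/a$ for every density.
- If the sites lie in $a\mathbb Z^3$ and $\rho_p\le na^3$, the choice $\ell=n^{-1/3}$ gives $\Gamma\le C\beta n^{1/3}$ for every $a$. Up to a constant, this is the usual plasma parameter.

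**Contribution:**

Assume (1.2), and assume that $\Gamma$ is below a universal constant. We prove the following.

1. The value and the optimal plan of (1.1) can be computed to accuracy $\varepsilon$ by a randomized algorithm. The number of real operations is polynomial in $L$, $\beta\max v_{pq}$ and $1/\varepsilon$ (Theorem 5.2).
2. If $\max_p\rho_p$ is also small, the same is true of the entropic $N$-marginal Coulomb problem of [4] (Theorem 6.2).
3. The gradient of $E_\beta$ is within $C\Gamma/\beta$ of its mean-field value at every site. The Hessian is within a factor $1\pm C\Gamma$ of its mean-field value (Theorem 5.1).
4. On a convex set of densities satisfying the assumption, a damped SCF iteration contracts by a factor $C\Gamma$ per step (Theorem 5.3).

The threshold for $\Gamma$ is small, and we do not compute it. The results do not cover the limit $\beta\to\infty$.

**Related work:**

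Semidefinite relaxations [17, 18] have polynomial cost but leave a relaxation error. Column generation [10] and positive-temperature dual methods [21] work well in experiments, but to our knowledge they have no polynomial complexity bound. Duality for the entropic problem is treated in [11]. Altschuler and Boix-Adserà gave polynomial algorithms for structured costs, such as those of bounded treewidth or low rank [2]. They also proved hardness for general pairwise costs and conjectured it for the unregularized Coulomb cost [1].

The obstacle at positive temperature is that $1/|x|$ is not summable. Dobrushin-type conditions and virial inversion [15] require the total interaction felt by one particle to be small. For $N$ electrons at density $n$, this means $\beta n^{1/3}\lesssim N^{-2/3}$. Recent spectral gaps for mean-field Coulomb gases [3] also assume a weak total interaction; see also [13]. Our condition has no factor $N^{-2/3}$. Debye screening at small plasma parameter was proved for homogeneous systems by Brydges and Federbush [6] and by Imbrie [14]. In MMOT, however, the density can be arbitrarily irregular and the external potential is unknown.

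We use the Bochner identity for birth-and-death dynamics [5, 20]. Kondratiev, Kuna and Ohlerich [19] observed that it gives a spectral gap when $1-e^{-\beta v}$ is positive definite. Related criteria appear in [8, 12]. For well-separated sites, the gap we need follows from that observation and the Fourier estimate behind Lemma 2.1. On a fine mesh, positive definiteness fails, and the birth rates are not bounded uniformly in the system size.

The new ingredient is Proposition 3.2, which bounds the birth rates in the sense of quadratic forms. Its use of Jensen's inequality is related to the isotropic averaging method of Thoma [25]. Here the averaging measure is a screening cloud that depends on the configuration. The reductions from optimization and counting to sampling [16, 24] and the analysis of Bregman iterations [22] are standard.

**Organization:**

Section 2 introduces the dual problem and a family of Gibbs measures. Section 3 proves the screening estimate, and Section 4 derives the spectral gap. Section 5 treats the energy, the potential and the SCF iteration. Section 6 treats first quantization, and Section 7 lists open questions.

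## 2. Entropic SCE in second quantization

The letters $c,C$ and the symbol $O(\cdot)$ refer to universal positive constants. We write $A\preceq B$ for the semidefinite order and $A\le B$ for the entrywise order.

### 2.1. Dual problem

For $h\in\mathbb R^L$ let $\mu_h(s)=Z(h)^{-1}e^{h\cdot s-\beta V(s)}$. Standard duality for exponential families [26, Chapter 3] gives

$$
\beta E_\beta[\rho]=\max_h\ \{h\cdot\rho-\log Z(h)\}. \tag{2.1}
$$

The maximizer is the unique $h$ for which $\mu_h$ has mean $\rho$, and this $\mu_h$ is the optimal plan. If $\Sigma$ is its covariance matrix, then $\beta\nabla E_\beta[\rho]=h$ and $\beta\nabla^2E_\beta[\rho]=\Sigma^{-1}$.

### 2.2. Splitting the interaction

Let $P(x)=\frac{15}{\pi}(1-4|x|^2)_+$, which is a probability density, and put $g=P*|\cdot|^{-1}*P$. The function $g$ is positive definite and of class $C^4$. It equals $1/|x|$ for $|x|\ge1$ and is a polynomial in $|x|$ for $|x|\le1$. Since $g(0)=20/7$, we have $0<g\le\min\{3,1/|x|\}$.

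Set $G_{pq}=\ell^{-1}g((x_p-x_q)/\ell)$, so that $G\succeq0$. Define the mean-field and exchange-correlation functionals by

$$
E_{\rm mf}[\rho]=\tfrac12\rho\cdot G\rho+\beta^{-1}\sum_p\big(\rho_p\log\rho_p+(1-\rho_p)\log(1-\rho_p)\big),\qquad E_{\rm xc}=E_\beta-E_{\rm mf}.
$$

The substitution $(x,v,\beta)\mapsto(x/\ell,\ell v,\beta/\ell)$ preserves $\Gamma$, $\beta v$ and $\beta G$. In all proofs we therefore take $\ell=1$, and we assume $\beta\le\Gamma<1/2$.

Call a pair $p\ne q$ *close* if $|x_p-x_q|<1$. For close pairs put

$$
\sigma_{pq}=\beta(v_{pq}-G_{pq})\ge0,\qquad k_{pq}=\min\{1,\beta v_{pq}\}.
$$

All other entries of $\sigma$ and $k$ are zero. Call a site *light* if $\rho_p\le1/2$ and *heavy* otherwise. If $q$ is heavy and close to $p$, then $k_{pq}\le2\Gamma<1$, so $k_{pq}=\beta v_{pq}$. Hence

$$
\sum_qk_{pq}\rho_q\le\Gamma,\qquad 1-e^{-(\sigma s)_p}\le(ks)_p,\qquad\sum_{q\ \rm heavy}\sigma_{pq}\le2\Gamma. \tag{2.2}
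$$

Close pairs have $k_{pq}\ge\beta$, so a cube of side $1/2$ has $\rho$-mass at most $\Gamma/\beta$. Summing over cubes gives

$$
\beta\sum_q\rho_qe^{-|x-x_q|}\le C\Gamma\qquad\text{for all }x\in\mathbb R^3. \tag{2.3}
$$

Let $R=\operatorname{diag}(\rho)$. For a symmetric matrix $A$, the weighted Schur test says that

$$
\max_p\sum_q|A_{pq}|\rho_q\le\epsilon\quad\Longrightarrow\quad-\epsilon R^{-1}\preceq A\preceq\epsilon R^{-1}. \tag{2.4}
$$

The nonlinear part of $e^{\pm\beta g}$ is not summable, but the linear part controls it.

**Lemma 2.1.** *The matrices $A^\pm_{pq}=\pm(e^{\pm\beta G_{pq}}-1)$ satisfy*
$$-C\Gamma(\beta G+R^{-1})\preceq A^\pm-\beta G\preceq C\Gamma(\beta G+R^{-1}).$$

*Proof.* Let $f=e^{\pm\beta g}-1\mp\beta g$. Its derivatives of order $j\le4$ are $O(\beta^2(1+|x|)^{-2-j})$. Thus $f$ vanishes at infinity, and $\Delta f$ and $\Delta^2f$ have $L^1$ norms $O(\beta^2)$. It follows that $\hat f$ is an integrable function with

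$$
|\hat f(\zeta)|\le\frac{C\beta^2}{|\zeta|^2(1+|\zeta|^2)}\le C\beta^2\Big(\frac{4\pi\hat P(\zeta)^2}{|\zeta|^2}+\frac{8\pi}{(1+|\zeta|^2)^2}\Big).
$$

Here we used $\hat P(\zeta)\ge\cos(1/2)$ for $|\zeta|\le1$. The two terms in parentheses are the Fourier transforms of $g$ and $e^{-|x|}$. Therefore $C\beta^2(g+e^{-|x|})\pm f$ are positive definite functions. Apply (2.3) and (2.4) to the matrix $(\beta e^{-|x_p-x_q|})$. ∎

### 2.3. A family of Gibbs measures

We include a constant pair interaction $\theta\ge0$, which will be nonzero only in Section 6. Put

$$
J=\beta G+\theta\mathbf 1\mathbf 1^\top,\qquad\eta=\Gamma+\theta.
$$

Then $J\succeq0$ and $0\le J_{pq}\le3\eta$. Let $\operatorname{logit}t=\log\frac t{1-t}$, applied entrywise. For $\xi\in\mathbb R^L$ define

$$
\mu^{\xi,\theta}(s)\propto\exp\Big((\operatorname{logit}\rho+J\rho+\xi)\cdot s-\sum_{p<q}(\beta v_{pq}+\theta)s_ps_q\Big). \tag{2.5}
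$$

Call this measure *admissible* if $\|\xi\|_\infty\le4$ and $\eta\le\eta_0$. Here $\eta_0$ is a small universal constant, on which the constants $C$ of Sections 3 and 4 do not depend. We write $\mathbb E$ for the expectation, $m=\mathbb Es$ for the mean, and $\Sigma$ for the covariance. In general $m\ne\rho$.

Let $e_p$ be the $p$-th unit vector. Define the electrostatic potential $\psi$ and the birth rates $r_p$ by

$$
\psi(s)=J(\rho-s),\qquad r_p(s)=(1-s_p)\frac{\rho_p}{1-\rho_p}\,e^{\xi_p+\psi_p(s)-(\sigma s)_p}. \tag{2.6}
$$

When $s_p=0$, the rate $r_p(s)$ is the ratio of the probabilities of $s+e_p$ and $s$. So for every function $F$,

$$
\mathbb E[s_pF(s)]=\mathbb E[r_p(s)F(s+e_p)]. \tag{2.7}
$$

Let $D_pf=f|_{s_p=1}-f|_{s_p=0}$. Consider the continuous-time chain in which each particle is removed at rate $1$ and each empty site $p$ is filled at rate $r_p$. It is irreducible and reversible for (2.5). Its generator and Dirichlet form are

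$$
\mathcal Lf=-\sum_p(s_p-r_p)D_pf,\qquad\mathcal E(f)=\sum_p\mathbb E[r_p(D_pf)^2]=\sum_p\mathbb E[s_p(D_pf)^2].
$$

## 3. Screening

At the empty configuration, $\psi_p$ can be of order $\beta n^{1/3}N^{2/3}$. There is therefore no useful pointwise bound on the birth rates. In this section we bound $e^{\psi_p}$ by the Dirichlet form instead.

### 3.1. The screened interaction

For $b\in[0,\infty)^L$ put $B=\operatorname{diag}(b)$ and

$$W^b=(I+JB)^{-1}J.$$

The inverse exists because $J,B\succeq0$, and $W^b$ is symmetric. Call $b$ *dilute* if $\beta\sum_{|x_q-x|\le1}b_q\le c_*$ for all $x\in\mathbb R^3$, where $c_*$ is a small universal constant. By (2.3), any $b\le C\rho$ is dilute once $\eta_0$ is small.

**Lemma 3.1.** *Let $\eta\le\eta_0$, and let $b$ and $b'$ be dilute.*

*(a) We have $0\le W^b\le J$ and $\mathbf 1-W^bb=(I+JB)^{-1}\mathbf 1\ge0$.*

*(b) If $|x_q-x_j|\le1$, then $W^b_{pq}\le CW^b_{pj}$.*

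*(c) If $b\le b'$ and $\sum_q(b'_q-b_q)\le2$, then $\frac12W^b\le W^{b'}\le W^b$.*

*Proof.* For $x\in\mathbb R^3$ let $u_x$ be the unique function on $\mathbb R^3$ with

$$
u_x(y)=g(y-x)-\beta\sum_qb_qu_x(x_q)\,g(y-x_q). \tag{3.1}
$$

When $\theta=0$ we have $W^b_{pq}=\beta u_{x_p}(x_q)$.

*Positivity.* Write $P_x=P(\cdot-x)$ and

$$
U_x=|\cdot|^{-1}*\Big(P_x-\beta\sum_qb_qu_x(x_q)P_{x_q}\Big).
$$

Then $u_x=P*U_x$, and $U_x$ is continuous and vanishes at infinity. Let $Y(y)=e^{-|y|}/(4\pi|y|)$, a probability density, and let $F_x=4\pi Y*P_x$. The function $F_x(y)$ is comparable to $e^{-|y-x|}/(1+|y-x|)$. In particular,

$$
F_x(y)\le CY(y-z)\qquad\text{whenever }|z-x|\le1. \tag{3.2}
$$

The identity $|\cdot|^{-1}=4\pi Y+Y*|\cdot|^{-1}$ gives $U_x=SU_x+F_x$, where $S$ is the operator with kernel

$$
S(y,z)=Y(y-z)-\beta\sum_qb_qF_{x_q}(y)P(z-x_q).
$$

By (3.2), if $c_*$ is small then $\frac12Y(y-z)\le S(y,z)\le Y(y-z)$. Hence $|S^jU_x|\le Y^{*j}*|U_x|\to0$, and $U_x=\sum_{j\ge0}S^jF_x>0$. It follows that $0<u_x\le g(\cdot-x)$ and $U_x\le|\cdot|^{-1}*P_x\le C$.

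*Harnack inequality.* The bounds on $S$ show that $U_x$ is comparable to $Y*(U_x+P_x)$. So $u_x$ is comparable to $F_0*(U_x+P_x)$. A shift of length at most $1$ changes $F_0$ by a bounded factor. Therefore

$$
u_x(y)\le Cu_x(y')\qquad\text{whenever }|y-y'|\le1. \tag{3.3}
$$

*Stability.* Fix $z\in\mathbb R^3$ and let $\Omega$ be the unit ball about $z$. Put $S_0f=S(1_{\Omega^c}f)$. By (3.2) and the bound $U_z\le C$,

$$
S(1_\Omega U_x)\ge cF_z\int_\Omega U_x\ge c\,u_x(z)F_z,\qquad S(1_\Omega U_z)\le CY*1_\Omega\le CF_z.
$$

Thus $U_x\ge S_0U_x+c\,u_x(z)F_z$ and $U_z\le S_0U_z+CF_z$. Iterating both inequalities gives

$$
U_x\ge c\,u_x(z)\sum_{j\ge0}S_0^jF_z\ge c\,u_x(z)U_z.
$$

Convolving with $P$, we obtain

$$
u_x(z)\,u_z(y)\le Cu_x(y). \tag{3.4}
$$

Let $u'_x$ correspond to a vector $b'$ as in (c). Linearity of (3.1) gives

$$u_x-u'_x=\beta\sum_q(b'_q-b_q)\,u'_x(x_q)\,u_{x_q}.$$

The right side is nonnegative, so $u'_x\le u_x$. Then (3.4) yields

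$$
(1-C\beta)u_x\le u'_x\le u_x. \tag{3.5}
$$

*The constant interaction.* Let $\omega=(I+\beta GB)^{-1}\mathbf 1$. By (3.1), $\omega_q=\lim_{|x|\to\infty}|x|u_x(x_q)$. So $0\le\omega\le\mathbf 1$, and $\omega$ inherits (3.3) and (3.5). The Sherman-Morrison formula gives

$$
W^b_{pq}=\beta u_{x_p}(x_q)+\frac{\theta\,\omega_p\omega_q}{1+\theta\,b\cdot\omega},\qquad(I+JB)^{-1}\mathbf 1=\frac{\omega}{1+\theta\,b\cdot\omega}.
$$

Together with $W^b=J-JBW^b$ and $I-W^bB=(I+JB)^{-1}$, this proves (a) and (b).

The upper bound in (c) follows from $W^b-W^{b'}=W^b(B'-B)W^{b'}\ge0$. For the lower bound, note that $b'\cdot\omega'\le b\cdot\omega+2$. Hence

$$W^{b'}\ge(1-C\beta)^2(1+2\theta)^{-1}W^b\ge\tfrac12W^b.\qquad∎$$

### 3.2. A form bound for the birth rates

The screened interaction expresses $\psi_p$ as an average of $\psi$ over the sites that can accept a particle, minus a weighted count of the particles present. A large value of $\psi_p$ then forces a large birth rate at those sites, and this is what the Dirichlet form detects.

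**Proposition 3.2.** *For every admissible measure, every site $p$ and every function $f$,*

$$
\mathbb E[e^{\psi_p}f^2]\le C\big(\mathbb Ef^2+\mathcal E(f)\big). \tag{3.6}
$$

*In particular, $m_p\le C\rho_p$.*

*Proof.* For each configuration $s$ define

$$
b_q(s)=\rho_q(1-s_q)\exp\Big(-\sum_{j\ \rm light}\sigma_{qj}s_j\Big),\qquad u_q(s)=W^{b(s)}_{pq},
$$
$$
\gamma_q(s)=(1-\rho_q)u_q(s),\qquad\nu(s)=\sum_q\gamma_q(s)s_q.
$$

The vector $b(s)\le\rho$ is dilute, and $0\le\gamma_q\le1$. From $\psi=J(\rho-s)$ we get $(I+JB)\psi=J(B\psi+\rho-s)$, that is,

$$
\psi_p=\sum_qu_qb_q\psi_q+\sum_qu_q(\rho_q-s_q). \tag{3.7}
$$

By (2.2),

$$
\rho_q-s_q=\rho_q(1-s_q)-(1-\rho_q)s_q\le b_q+\rho_q\sum_{j\ \rm light}k_{qj}s_j-(1-\rho_q)s_q.
$$

Lemma 3.1(a) gives $\sum_qu_qb_q\le1$. Lemma 3.1(b) and (2.2) give

$$
\sum_qu_q\rho_q\sum_{j\ \rm light}k_{qj}s_j\le C\Gamma\sum_{j\ \rm light}u_js_j\le\frac\nu2.
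$$

So the last sum in (3.7) is at most $1-\nu/2$.

Apply Jensen's inequality with the weights $u_qb_q$, placing the remaining mass at the value $0$. By (2.2) and (2.6), $b_qe^{\psi_q}\le C(1-\rho_q)r_q$. We obtain

$$
e^{\psi_p}\le e^{1-\nu/2}\Big(1+\sum_qu_qb_qe^{\psi_q}\Big)\le C+Ce^{-\nu/2}\sum_q\gamma_qr_q.
$$

Multiply by $f^2$ and take expectations. In the $q$-th term use $f(s)^2\le2(D_qf)^2+2f(s+e_q)^2$, and then apply (2.7). This gives

$$
\mathbb E[e^{\psi_p}f^2]\le C\mathbb Ef^2+C\mathcal E(f)+C\,\mathbb E\Big[f(s)^2\sum_{q:\,s_q=1}\gamma_q(s-e_q)\,e^{-\nu(s-e_q)/2}\Big].
$$

If $s_q=1$, then $b(s-e_q)\ge b(s)$, and the total difference is at most $\rho_q+\sum_jk_{qj}\rho_j\le2$. Lemma 3.1(c) gives $\frac12\gamma(s)\le\gamma(s-e_q)\le\gamma(s)$. Hence $\nu(s-e_q)\ge(\nu(s)-1)/2$. The inner sum is therefore at most $\nu e^{-(\nu-1)/4}\le C$, which proves (3.6).

For light $p$, taking $f=1$ gives $m_p=\mathbb Er_p\le C\rho_p\mathbb Ee^{\psi_p}\le C\rho_p$. For heavy $p$ we have $m_p\le1\le2\rho_p$. ∎

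## 4. Spectral gap and mean-field equation

### 4.1. The Bochner identity

Put $K_{pp}=1$ and $K_{pq}=1-e^{-\beta v_{pq}-\theta}$ for $p\ne q$. Let $\alpha_1,\dots,\alpha_L$ be functions such that $\alpha_p$ does not depend on $s_p$. Set

$$X=\sum_p(s_p-r_p)\alpha_p,\qquad y_p=r_p\alpha_p.$$

By (2.7), for every function $F$,

$$
\mathbb E[FX]=\sum_p\mathbb E[y_pD_pF]. \tag{4.1}
$$

On the event $s_p=0$ we have $r_q(s+e_p)=(1-K_{pq})r_q(s)$, and so

$$
D_pX=\alpha_p+(Ky)_p+\sum_{q\ne p}\big(s_q-r_q(s+e_p)\big)D_p\alpha_q.
$$

Applying (2.7) at $p$ and then at $q$ gives

$$
\mathbb E\big[y_p\big(s_q-r_q(s+e_p)\big)D_p\alpha_q\big]=\mathbb E[s_p\alpha_p(s_q-r_q)D_p\alpha_q]=\mathbb E[s_ps_q\,D_q\alpha_p\,D_p\alpha_q].
$$

Taking $F=X$ in (4.1), we recover the identity of [5, 20]:

$$
\mathbb EX^2=\sum_p\mathbb E[r_p\alpha_p^2]+\sum_{p\ne q}\mathbb E[s_ps_q\,D_q\alpha_p\,D_p\alpha_q]+\mathbb E[y\cdot Ky]. \tag{4.2}
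$$

**Proposition 4.1.** *For every admissible measure and every function $f$, with $y_p=r_pD_pf$,*

$$
\mathbb E(\mathcal Lf)^2\ge(1-C\eta)\big(\mathcal E(f)+\mathbb E|y|^2+\mathbb E[y\cdot Jy]\big).
$$

*Proof.* Take $\alpha_p=D_pf$ in (4.2). Then

$$
\mathbb E(\mathcal Lf)^2=\mathcal E(f)+Q+\mathbb E[y\cdot Ky],\qquad Q=\sum_{p\ne q}\mathbb E[s_ps_q(D_pD_qf)^2]\ge0.
$$

Let $K^0$ denote $K$ at $\theta=0$. The matrix $K^0-I-A^-$ has diagonal entries $O(\beta)$ and off-diagonal entries in $[0,k_{pq}]$. Also $K=(1-e^{-\theta})\mathbf 1\mathbf 1^\top+e^{-\theta}K^0$. So (2.4) and Lemma 2.1 give

$$
K\succeq(1-C\eta)(I+J)-C\Gamma R^{-1}.
$$

It therefore suffices to prove

$$
\sum_p\rho_p^{-1}\mathbb Ey_p^2\le2\mathbb E|y|^2+C(\mathcal E(f)+Q). \tag{4.3}
$$

The heavy sites contribute at most $2\mathbb E|y|^2$. For light $p$, put $F=s_pD_pf$. We have $r_p\le C\rho_pe^{\psi_p}$ and $\psi_p(s+e_p)=\psi_p(s)-J_{pp}$. By (2.7) and Proposition 3.2,

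$$
\rho_p^{-1}\mathbb Ey_p^2\le C\mathbb E[e^{\psi_p}F^2]\le C\Big(2\mathbb E[s_p(D_pf)^2]+\sum_{q\ne p}\mathbb E[s_ps_q(D_qD_pf)^2]\Big).
$$

Summing over light $p$ proves (4.3). ∎

Write $|s|=\sum_ps_p$ and $\Lambda(m)=\operatorname{diag}\big(1/(m_p(1-m_p))\big)$.

**Corollary 4.2.** *Every admissible measure has the following properties.*

*(a) The spectral gap of $-\mathcal L$ is at least $1/2$.*

*(b) $\Sigma\preceq(1+C\eta)(\Lambda(m)+J)^{-1}$, and $1+C\eta\le2$.*

*(c) If $\theta>0$, then $\operatorname{Var}F(|s|)\le\frac2\theta\,\mathbb E\big(F(|s|+1)-F(|s|)\big)^2$ for every $F:\mathbb Z\to\mathbb R$.*

*Proof.* For (a), apply Proposition 4.1 to an eigenfunction.

Given a function $\varphi$, solve $-\mathcal Lf=\varphi-\mathbb E\varphi$ and put $y_p=r_pD_pf$. By (4.1),

$$
\operatorname{Var}\varphi=\mathbb E(\mathcal Lf)^2=\sum_p\mathbb E[y_pD_p\varphi].
$$

For (b), take $\varphi=a\cdot s$ and $j=\mathbb Ey$. We have $\mathbb Er_p=m_p$, and $y_p$ vanishes when $s_p=1$. The Cauchy-Schwarz inequality therefore gives

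$$\mathbb E[r_p(D_pf)^2]\ge j_p^2/m_p,\qquad \mathbb Ey_p^2\ge j_p^2/(1-m_p).$$

Also $\mathbb E[y\cdot Jy]\ge j\cdot Jj$. Hence $a\cdot j=\operatorname{Var}\varphi\ge(1-C\eta)\,j\cdot(\Lambda(m)+J)j$. Cauchy-Schwarz applied to $a\cdot j$ now gives (b).

For (c), take $\varphi=F(|s|)$. Then

$$\operatorname{Var}\varphi=\mathbb E\big[(F(|s|+1)-F(|s|))\,\mathbf 1\cdot y\big],\qquad\operatorname{Var}\varphi\ge\tfrac\theta2\,\mathbb E(\mathbf 1\cdot y)^2.$$

Apply Cauchy-Schwarz once more. ∎

We count comparisons, arithmetic on real numbers, evaluations of $\exp$, $\log$ and square roots, and uniform random draws as single operations.

**Corollary 4.3.** *An admissible measure can be sampled with total variation error $\varepsilon$ in $\operatorname{poly}(L,\log(1/\varepsilon))$ operations.*

*Proof.* The exponent in (2.5) equals

$$\operatorname{logit}\rho\cdot s-\sum_{p<q}\sigma_{pq}s_ps_q+O(L^2).$$

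Let $s^0$ be the indicator of the heavy sites. It maximizes the first term, and by (2.2) the sum is at most $L$ at $s^0$. Thus $\mu^{\xi,\theta}(s^0)\ge e^{-CL^2}$.

Start the chain at $s^0$. By Corollary 4.2(a), its distance from equilibrium at time $t$ is at most $e^{CL^2-t/2}$. The number of removals up to time $t$ is dominated by a Poisson variable of mean $Lt$, and the number of births exceeds it by at most $L$. Each jump is simulated in $O(L^2)$ operations. Take $t=C(L^2+\log(1/\varepsilon))$, and stop early if $CLt$ jumps occur. ∎

### 4.2. The mean-field equation

**Lemma 4.4.** *If $\eta\le\eta_0$ and $\|\xi\|_\infty\le3$, then for every $p$,*

$$
\operatorname{logit}m_p-\operatorname{logit}\rho_p+(J(m-\rho))_p=\xi_p+O(\eta), \tag{4.4}
$$
$$
\mathbb Er_p^2\le(1+C\eta)\frac{m_p^2}{1-m_p}. \tag{4.5}
$$

*Proof.* For $t\in[0,2]$, let $\mathbb E_t$ refer to the measure conditioned on $s_p=0$ and reweighted by $e^{t\psi_p}$. This is a measure of the form (2.5) on the remaining sites, with fields $\xi_q+(\rho_p-t)J_{pq}$. Deleting a site does not increase $\Gamma$, so the measure is admissible.

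Let $J'$ be the restriction of $J$ to the remaining sites, and let $a=(J_{pq})_{q\ne p}$. Since $J\succeq0$, we have $2a\cdot z-z\cdot J'z\le J_{pp}$ for all $z$. Corollary 4.2(b) then gives $\operatorname{Var}_t\psi_p\le2J_{pp}\le6\eta$. Integrating in $t$, we get

$$
\mathbb E_t\psi_p=\mathbb E_0\psi_p+O(\eta),\qquad\log\mathbb E_0e^{t\psi_p}=t\,\mathbb E_0\psi_p+O(\eta). \tag{4.6}
$$

Let $\chi=e^{-(\sigma s)_p}\in(0,1]$. By (2.2) and Proposition 3.2, $\mathbb E_1(1-\chi)\le C\Gamma$. Hence also $\operatorname{Var}_1\chi\le C\Gamma$. The identity $m_p=\mathbb Er_p$ reads

$$
\frac{m_p}{1-m_p}=\frac{\rho_pe^{\xi_p}}{1-\rho_p}\,\mathbb E_0[e^{\psi_p}]\,\mathbb E_1\chi=\frac{\rho_p}{1-\rho_p}\,e^{\xi_p+\mathbb E_0\psi_p+O(\eta)}. \tag{4.7}
$$

Combining this with (4.6) at $t=2$ and $\chi\le1$ proves (4.5).

Next, by (2.7),

$$
\mathbb E[\psi_p\mid s_p=1]=-J_{pp}+\mathbb E_1\psi_p+\frac{\operatorname{Cov}_1(\psi_p,\chi)}{\mathbb E_1\chi}=\mathbb E_0\psi_p+O(\eta).
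$$

So $\mathbb E_0\psi_p=\mathbb E\psi_p+O(\eta)=(J(\rho-m))_p+O(\eta)$. Substituting this into (4.7) gives (4.4). ∎

## 5. The entropic SCE energy and potential

In this section $\theta=0$. Put

$$
h(\xi)=\operatorname{logit}\rho+\beta G\rho+\xi,\qquad\mathcal F(\xi)=h(\xi)\cdot\rho-\log Z(h(\xi)).
$$

Then $\mu_{h(\xi)}=\mu^{\xi,0}$, the function $\mathcal F$ is concave, and $\nabla\mathcal F=\rho-m$.

### 5.1. Uniform bounds on the potential and the kernel

**Theorem 5.1.** *There are universal constants $\Gamma_0,C_0>0$, with $C_0\Gamma_0\le1/4$, such that the following holds. Assume (1.2), $\rho\in(0,1)^L$ and $\Gamma\le\Gamma_0$. Then*

$$
\|\nabla E_{\rm xc}[\rho]\|_\infty\le C_0\Gamma/\beta,\qquad-C_0\Gamma\,\nabla^2E_{\rm mf}[\rho]\preceq\nabla^2E_{\rm xc}[\rho]\preceq C_0\Gamma\,\nabla^2E_{\rm mf}[\rho].
$$

*Proof.* Let $\xi$ maximize $\mathcal F$ over the cube $[-1,1]^L$. If $m_p>\rho_p$ then $\xi_p=-1$, and if $m_p<\rho_p$ then $\xi_p=1$. Therefore $\xi\cdot(m-\rho)=-\|m-\rho\|_1$.

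Take the inner product of (4.4) with $m-\rho$. The left side is nonnegative, because logit is increasing and $J\succeq0$. Hence

$$
0\le-(1-C\Gamma)\|m-\rho\|_1.
$$

So $m=\rho$, and $h(\xi)$ is the maximizer in (2.1). Now (4.4) gives $\beta\nabla E_{\rm xc}[\rho]=\xi=O(\Gamma)$ in every coordinate.

Let $H=\beta\nabla^2E_{\rm mf}[\rho]=\Lambda(\rho)+\beta G$. Corollary 4.2(b) gives $\Sigma^{-1}\succeq(1-C\Gamma)H$. It remains to prove $\Sigma^{-1}\preceq(1+C\Gamma)H$.

Fix $j\in\mathbb R^L$ and take the constants $\alpha_p=j_p/\rho_p$ in Section 4.1. By (4.1), $\mathbb EX=0$ and $\mathbb E[sX]=j$. The Cauchy-Schwarz inequality and (4.2) give

$$
j\cdot\Sigma^{-1}j\le\mathbb EX^2=\sum_p\frac{j_p^2}{\rho_p}+\sum_{p,q}K_{pq}\frac{\mathbb E[r_pr_q]}{\rho_p\rho_q}j_pj_q. \tag{5.1}
$$

By (4.5), the first sum and the diagonal of the second are together at most $(1+C\Gamma)\,j\cdot\Lambda(\rho)j$.

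Let $M_{pq}=\mathbb E[s_ps_q]/(\rho_p\rho_q)$. For $p\ne q$, (2.7) gives $\mathbb E[r_pr_q]=e^{\beta v_{pq}}\mathbb E[s_ps_q]$. The off-diagonal coefficient in (5.1) is therefore

$$
A^+_{pq}M_{pq}+(1-e^{-\sigma_{pq}})\frac{\mathbb E[r_pr_q]}{\rho_p\rho_q}. \tag{5.2}
$$

We claim that $\mathbb E[r_pr_q]\le C\rho_p\rho_q$ for close pairs. If both sites are light, this follows from (4.5). If $q$ is heavy, then $\beta v_{pq}\le1$, so $\mathbb E[r_pr_q]\le e\rho_p\le2e\rho_p\rho_q$. The second term of (5.2) thus lies in $[0,Ck_{pq}]$. By (2.4), it contributes at most $C\Gamma\,j\cdot R^{-1}j$.

The first term of (5.2) contributes at most $j\cdot(A^+\circ M)j$, where $\circ$ is the entrywise product, because the added diagonal is nonnegative. The Schur product theorem gives $A^+\succeq0$. Corollary 4.2(b) gives

$$M=\mathbf 1\mathbf 1^\top+R^{-1}\Sigma R^{-1}\preceq\mathbf 1\mathbf 1^\top+2R^{-1}.$$

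Using the Schur product theorem again, and then Lemma 2.1,

$$
A^+\circ M\preceq A^++C\beta R^{-1}\preceq(1+C\Gamma)\beta G+C\Gamma R^{-1}.
$$

Since $R^{-1}\preceq\Lambda(\rho)$, the right side of (5.1) is at most $(1+C\Gamma)\,j\cdot Hj$. ∎

### 5.2. A polynomial-time algorithm

Theorem 5.1 places the dual optimizer in a cube on which every Gibbs measure can be sampled. Write $v_{\max}=\max_{p\ne q}v_{pq}$.

**Theorem 5.2.** *Assume (1.2), $\rho\in(0,1)^L$ and $\Gamma\le\Gamma_0$, and let $\varepsilon\in(0,1)$. A randomized algorithm using $\operatorname{poly}(L,\beta v_{\max},1/\varepsilon)$ operations returns a number $\hat E$ and a vector $\hat h$ such that, with probability at least $1-\varepsilon$:*

*(i) $\beta|\hat E-E_\beta[\rho]|\le\varepsilon$;*

*(ii) $\mu_{\hat h}$ is within $\varepsilon$ of the optimal plan in total variation, and it can be sampled to error $\varepsilon$ within the same cost.*

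*If the cost may also be polynomial in $1/\min_p\rho_p(1-\rho_p)$, one obtains in addition $\|\hat h-\beta\nabla E_\beta[\rho]\|_\infty\le\varepsilon$.*

*Proof.* Let $\xi^\star\in[-1,1]^L$ be the maximizer of $\mathcal F$, and let $\mu^\star$ be the optimal plan. Starting from $\xi^1=0$, perform $n_0$ steps

$$
\xi^{i+1}=\operatorname{Proj}_{[-1,1]^L}\big(\xi^i+n_0^{-1/2}(\rho-\hat m^i)\big).
$$

Here $\hat m^i$ is an empirical mean of samples from $\mu^{\xi^i,0}$. By Corollary 4.3 and Hoeffding's inequality, polynomially many samples make every $\hat m^i$ accurate to a tolerance $\varepsilon_1$ in the maximum norm, with probability at least $1-\varepsilon/2$.

Expanding $|\xi^{i+1}-\xi^\star|^2$ and summing over $i$ gives

$$\sum_{i\le n_0}(\rho-\hat m^i)\cdot(\xi^\star-\xi^i)\le L\sqrt{n_0}.$$

By concavity, the average $\bar\xi$ of $\xi^1,\dots,\xi^{n_0}$ satisfies

$$
\Delta:=\mathcal F(\xi^\star)-\mathcal F(\bar\xi)\le Ln_0^{-1/2}+2L\varepsilon_1.
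$$

So $\Delta$ can be made inverse-polynomially small at polynomial cost. Put $\hat h=h(\bar\xi)$. A direct calculation gives

$$
\Delta=\operatorname{KL}(\mu^\star\,\|\,\mu_{\hat h})=\log\mathbb E_{\mu^\star}e^{(\bar\xi-\xi^\star)\cdot(s-\rho)}. \tag{5.3}
$$

Pinsker's inequality and Corollary 4.3 prove (ii).

For (i), it remains to estimate $\log Z(\hat h)$. For $t\in[0,1]$ let

$$
Z_t=\sum_s\exp\big((\operatorname{logit}\rho+\bar\xi)\cdot s+t\beta(G\rho\cdot s-V(s))\big).
$$

Then $Z_1=Z(\hat h)$, and $Z_0$ is an explicit product. For $t>0$ the associated measure is admissible at inverse temperature $t\beta$, because $\Gamma$ increases with $\beta$.

Divide $[0,1]$ into $\lceil L^2(3+\beta v_{\max})\rceil$ equal steps. Each ratio $Z_{t_{i-1}}/Z_{t_i}$ is then the expectation, under an admissible measure, of a variable with values in $[e^{-1},e]$. Hoeffding's inequality gives all these ratios to inverse-polynomial relative error at polynomial cost. This yields an estimate of $\mathcal F(\bar\xi)$, and hence (i).

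Finally, use $e^x\ge1+x+x^2/(2+|x|)$ in (5.3). With $d=\bar\xi-\xi^\star$, we get

$$d\cdot\Sigma d\le(2+2L)(e^\Delta-1).$$

Theorem 5.1 gives $\|\Sigma^{-1}\|\le C\big(L+1/\min_p\rho_p(1-\rho_p)\big)$. The last claim follows. ∎

### 5.3. Self-consistent field iteration

Let $\mathcal D\subset[0,1]^L$ be a compact convex set that meets $(0,1)^L$. Let $T$ be a continuous convex function on $\mathcal D$. In Kohn-Sham SCE, $T$ is the non-interacting kinetic energy plus the external potential energy, and $\mathcal D$ includes the constraint $\sum_p\rho_p=N$. We minimize $\Phi=T+E_\beta$ over $\mathcal D$, where (1.1) also defines $E_\beta$ on the boundary of the cube.

Let

$$\mathcal B(\rho,\rho')=E_{\rm mf}[\rho]-E_{\rm mf}[\rho']-\nabla E_{\rm mf}[\rho']\cdot(\rho-\rho')$$

be the Bregman divergence of $E_{\rm mf}$. Starting from $\rho^0\in\mathcal D\cap(0,1)^L$, freeze the exchange-correlation potential and solve a damped Hartree problem:

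$$
\rho^{i+1}=\operatorname*{argmin}_{\rho\in\mathcal D}\big\{T[\rho]+E_{\rm mf}[\rho]+\nabla E_{\rm xc}[\rho^i]\cdot\rho+\delta\,\mathcal B(\rho,\rho^i)\big\}. \tag{5.4}
$$

**Theorem 5.3.** *Assume (1.2), and assume $\Gamma\le\bar\Gamma\le\Gamma_0$ throughout $\mathcal D$, with a fixed $\ell$. Let $\delta=C_0\bar\Gamma\le1/4$, and let $\rho^\star$ minimize $\Phi$ over $\mathcal D$. Then for all $i\ge1$,*

$$
\Phi[\rho^i]-\Phi[\rho^\star]+\mathcal B(\rho^\star,\rho^i)\le(2\delta)^i\,\mathcal B(\rho^\star,\rho^0).
$$

*Proof.* We follow [22]. The entropy has infinite slope at the boundary of the cube, so all iterates lie in $(0,1)^L$.

Let $\Psi_i$ be the objective in (5.4) plus the constant $E_{\rm xc}[\rho^i]-\nabla E_{\rm xc}[\rho^i]\cdot\rho^i$. Integrating the Hessian bound of Theorem 5.1 along segments from $\rho^i$ gives

$$\Phi\le\Psi_i\le\Phi+2\delta\,\mathcal B(\cdot,\rho^i)\qquad\text{on }\mathcal D.$$

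The function $\Psi_i-E_{\rm mf}$ is convex. The optimality of $\rho^{i+1}$ therefore gives $\Psi_i[\rho^\star]\ge\Psi_i[\rho^{i+1}]+\mathcal B(\rho^\star,\rho^{i+1})$. Consequently,

$$
\Phi[\rho^{i+1}]-\Phi[\rho^\star]+\mathcal B(\rho^\star,\rho^{i+1})\le2\delta\,\mathcal B(\rho^\star,\rho^i).
$$

The claim follows by induction. ∎

For the Coulomb cost on sites at least $a$ apart, the hypothesis holds for every $\mathcal D$ as soon as $\beta\le\Gamma_0a$. The rate then does not depend on the hopping matrix, the external potential, the filling or the system size.

## 6. MMOT in first quantization

Suppose that $N=\sum_p\rho_p$ is a positive integer. The first-quantized problem is to minimize

$$
\sum_{p_1,\dots,p_N}\pi(p_1,\dots,p_N)\Big(\sum_{i<j}v_{p_ip_j}+\beta^{-1}\log\pi(p_1,\dots,p_N)\Big),\qquad v_{pp}=+\infty, \tag{6.1}
$$

over probability tensors $\pi$ whose $N$ marginals all equal $\rho/N$.

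By strict convexity the minimizer is symmetric, so it is a uniformly random ordering of a random $N$-element set. Hence (6.1) is problem (1.1) restricted to $|s|=N$, with the value shifted by $-\beta^{-1}\log N!$. Denote the restricted value by $E_\beta^N[\rho]$. Let $\mu_h^N$ be $\mu_h$ conditioned on $|s|=N$, and keep $h(\xi)$ as in Section 5.

We use the constant interaction $\theta$ to confine the particle number to a bounded window. Fix $\theta=\eta_0/2$, with $\eta_0$ so small that the errors $O(\eta)$ and $C\eta$ in Lemma 4.4 are at most $1/4$. Constants may now depend on this universal value of $\theta$. Put $\Gamma'=\Gamma+\max_p\rho_p$.

**Lemma 6.1.** *Let $\Gamma'$ be sufficiently small and let $\xi\in[-1,1]^L$. There is $t\in[-2,2]$ such that $\mu^{\xi+t\mathbf 1,\theta}(|s|=N)\ge c$. Moreover, the mean $m^N$ of $\mu^N_{h(\xi)}$ satisfies*

$$
\log m_p^N-\log\rho_p+\beta(G(m^N-\rho))_p=\xi_p+\kappa+O(\sqrt{\Gamma'}), \tag{6.2}
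$$

*where $\kappa$ does not depend on $p$.*

*Proof.* For every $t$, conditioning $\mu^{\xi+t\mathbf 1,\theta}$ on $|s|=N$ gives $\mu^N_{h(\xi)}$.

*Choice of $t$.* Let $m$ be the mean of $\mu^{\xi+t\mathbf 1,\theta}$. By the mean value theorem,

$$m_p-\rho_p=b_p(\operatorname{logit}m_p-\operatorname{logit}\rho_p),\qquad 0<b_p\le\max\{m_p,\rho_p\}\le C\rho_p.$$

So $b$ is dilute. Equation (4.4) becomes $(B^{-1}+J)(m-\rho)=f$, with $|f_p-\xi_p-t|\le1/4$. Hence

$$
\mathbb E|s|-N=f\cdot B(I+JB)^{-1}\mathbf 1.
$$

By Lemma 3.1(a), this is nonnegative at $t=2$ and nonpositive at $t=-2$. Fix $t$ such that $\Theta=|s|-N$ has mean zero.

*The law of $\Theta$.* Corollary 4.2(c), applied to $\Theta$ and then to $\Theta^2$, gives $\mathbb E\Theta^2\le C$ and $\mathbb E\Theta^4\le C$.

For a lower bound, let $X=\sum_p(s_p-r_p)$. By (4.1), $\mathbb E[\Theta X]=N$. Since $m_p\le C\Gamma'$, (4.5) gives $\mathbb Er_p^2\le2m_p^2$. Then (4.2) gives $\mathbb EX^2\le N+2N^2$, and so $\mathbb E\Theta^2\ge1/3$.

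Hölder's inequality now gives $\mathbb E|\Theta|\ge c$. The positive and negative parts of $\Theta$ have equal means. By Cauchy-Schwarz, each of the events $\Theta\ge1$ and $\Theta\le-1$ has probability at least $c$. Apply Corollary 4.2(c) to the indicators of $\Theta\ge1$ and of $\Theta\ge0$. This gives

$$
\mathbb P(\Theta=0)\ge c,\qquad\mathbb P(\Theta=-1)\ge c. \tag{6.3}
$$

*The conditional means.* Fix $p$ and put

$$\phi=\beta(G(\rho-s))_p,\qquad\tilde\phi=\phi-\mathbb E\phi,\qquad\chi=(1-s_p)e^{-(\sigma s)_p}.$$

Reweighting by $e^{\tau\phi}$, for $0\le\tau\le2$, gives an admissible measure. Since $J\succeq\beta G$, Corollary 4.2(b) bounds the variance of $\phi$ under each of these measures by $2\beta G_{pp}\le6\beta$. Thus $\mathbb Ee^{2\tilde\phi}\le e^{12\beta}$, and $\mathbb E(e^{\tilde\phi}-1)^2\le C\beta$.

Also $0\le1-\chi\le s_p+(ks)_p$. The density bound of Proposition 3.2, applied at $\tau=2$, gives $\mathbb E[e^{2\tilde\phi}(1-\chi)^2]\le C\Gamma'$. Therefore $\mathbb E(\chi e^{\tilde\phi}-1)^2\le C\Gamma'$. By (6.3) and Cauchy-Schwarz,

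$$
\mathbb E[\chi e^{\tilde\phi}\mid\Theta=-1]=1+O(\sqrt{\Gamma'}),\qquad\mathbb E\phi=\mathbb E[\phi\mid\Theta=0]+O(\sqrt{\Gamma'}).
$$

On the event $\Theta=-1$ we have $\psi_p=\phi+\theta$. So (2.7) gives

$$
m_p^N=\frac{\mathbb P(\Theta=-1)}{\mathbb P(\Theta=0)}\,e^{t+\theta}\,\frac{\rho_p}{1-\rho_p}\,e^{\xi_p+\mathbb E\phi}\,\mathbb E[\chi e^{\tilde\phi}\mid\Theta=-1].
$$

Take logarithms and use $\mathbb E[\phi\mid\Theta=0]=\beta(G(\rho-m^N))_p$. This proves (6.2). ∎

**Theorem 6.2.** *There is a universal constant $\Gamma_1>0$ such that the following holds. Assume (1.2), let $\rho\in(0,1)^L$ have integer mass $N$, and assume $\Gamma+\max_p\rho_p\le\Gamma_1$. Then the optimal plan for $E_\beta^N[\rho]$ is $\mu^N_{h(\xi)}$ for some $\xi\in[-1,1]^L$.*

*Conclusions (i) and (ii) of Theorem 5.2 hold with $E_\beta^N$ and $\mu^N_{\hat h}$, using $\operatorname{poly}(L,\beta v_{\max},1/\varepsilon)$ operations. In particular, the value of (6.1) can be approximated and its optimal plan sampled within this cost.*

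*Proof.* Define $\mathcal F$ as in Section 5, with the partition function restricted to $|s|=N$. Maximize it over $[-1,1]^L$. As before, the maximizer satisfies $\xi\cdot(m^N-\rho)=-\|m^N-\rho\|_1$.

Take the inner product of (6.2) with $m^N-\rho$. The constant $\kappa$ drops out, because $m^N$ and $\rho$ have the same mass. We obtain

$$0\le-(1-C\sqrt{\Gamma'})\|m^N-\rho\|_1.$$

So $m^N=\rho$. By the Gibbs variational principle, $\mu^N_{h(\xi)}$ is the optimal plan and $\mathcal F(\xi)=\beta E_\beta^N[\rho]$.

To sample $\mu^N_{h(\xi)}$ for any $\xi$ in the cube, draw $t$ uniformly from $[-2,2]$. Then draw $s$ from $\mu^{\xi+t\mathbf 1,\theta}$, and accept it if $|s|=N$. An accepted sample has the required law.

Changing $t$ by at most $1/L$ changes each probability by a factor of at most $e$. By Lemma 6.1, the acceptance probability is therefore at least $c/L$. Corollary 4.3 turns this into a sampler of polynomial cost.

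The proof of Theorem 5.2(i) and (ii) now applies. The only change is that $Z_0$ is an elementary symmetric polynomial, which the usual recursion evaluates in $O(L^2)$ operations. ∎

For the Coulomb cost on $a\mathbb Z^3$ with $\rho_p\le na^3$, the hypotheses hold when $\beta n^{1/3}\le c$ and $na^3\le c$.

## 7. Conclusion

At weak local coupling, entropic Coulomb MMOT can be solved to any accuracy at polynomial cost, although the interaction is not summable and the density is arbitrary. In second quantization, the exchange-correlation kernel is a small relative perturbation of the mean-field Hessian at all wavelengths. This gives a size-independent convergence rate for the damped SCF iteration.

Two questions remain. The first is how far the threshold for $\Gamma$ can be raised, since the SCE limit lies at $\Gamma=\infty$. The second is whether a bound like Proposition 3.2 holds for the quantum Gibbs state with hopping. Such a bound would be a step toward the exact finite-temperature density functional.
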